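# How Far Can the Best Diagonal Decomposition Bound Be Improved? A Sharp Sign Correction and a Gap-to-Hardness Theorem

Claude

*Autonomous unpublished manuscript*

We study the limits of the semidefinite program (SDP) of Zheng, Sun and Li, which finds the best nonnegative diagonal for the perspective reformulation of a convex quadratic program with cardinality and minimum threshold constraints. If the Hessian has condition number $\kappa$, allowing negative diagonal entries multiplies the gain over the continuous bound by at most $(\kappa+1)^2/(4\kappa)$. This factor is sharp, and for unbounded variables negative entries give nothing. We then show that, unless P = NP, no further improvement can be guaranteed in polynomial time. Every feasible rational instance (with a positive definite Hessian if the variables are unbounded) generates larger instances with exactly the same SDP bound per copy. On these it is NP-hard to decide whether the gap nearly vanishes or nearly persists. The larger instances need only one additional eigenvalue. The spectral interval can be preserved to any accuracy if the gap is measured after dualizing the linear and cardinality constraints. For problems with fixed costs and without those constraints, we show that the worst-case SDP ratio is the exact approximation threshold for every $\kappa>1$.

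*Key words:* semi-continuous variables; cardinality constraint; perspective reformulation; diagonal decomposition; semidefinite program; hardness of approximation

---

# 1. Introduction

## 1.1. Problem and background

Our subject is the problem

$$
\begin{aligned}
\text{(P)}\qquad \min\ & q(x):=x^TQx+c^Tx+\sum_{i\in\mathrm{supp}(x)}f_i\\
\text{s.t. }& Ax\le b,\quad |\mathrm{supp}(x)|\le K, &&(1)\\
& x_i\in X_i,\quad i=1,\dots,n,
\end{aligned}
$$

where $Q\succeq0$, $f\ge0$ is a vector of fixed costs, and $K$ is an integer with $1\le K\le n$. We call (1) the *coupling constraints*. Two types of instances are considered.

- *Threshold type:* $X_i=\{0\}\cup[\alpha_i,u_i]$ with $0<\alpha_i<u_i<\infty$ for all $i$, as in portfolio selection.
- *Free type:* $X_i=\Re$ for all $i$ and $Q\succ0$, as in subset selection and $\ell_0$-penalized regression.

We assume throughout that (P) is feasible and of one of these types.

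Frangioni and Gentile (2006, 2007) bound such problems by extracting a nonnegative diagonal matrix from $Q$ and replacing its terms by perspective functions. Zheng et al. (2014) showed that one SDP finds the diagonal with the largest bound. Dong et al. (2015) developed this bound for regression, and Han et al. (2022) related it to Shor's relaxation. Diagonals of arbitrary sign are familiar from binary and nonconvex quadratic programming (Billionnet and Elloumi (2007); Buchheim and Wiegele (2013); Dong (2016)).

Many stronger relaxations have since been proposed. They convexify pairs of variables (Frangioni et al. (2020); Han et al. (2023)), convexify rank-one terms (Atamtürk and Gómez (2019)), or use the cardinality constraint in the matrix space (Hou et al. (2026)). On the negative side, Foster et al. (2015) proved inapproximability results for sparse regression. Lin et al. (2026) showed, under a small-set expansion hypothesis, that the excess sparsity of efficient algorithms cannot be bounded by a sublinear power of the restricted condition number. Neither result identifies a relaxation that is best possible.

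## 1.2. Research motivation and main contributions

The bound of Zheng et al. (2014) is the best among nonnegative diagonal decompositions. We ask how it compares with all bounds computable in polynomial time. Let $v_+$ denote their bound, and let $v_\pm$ denote the bound obtained by deleting the sign constraint on the diagonal.

First, we determine what the sign constraint costs (Theorem 1). For $Q\succ0$ with condition number $\kappa$, deleting it increases the gain over the continuous bound by a factor of at most $(\kappa+1)^2/(4\kappa)$. This is sharp for the threshold type, while $v_\pm=v_+$ for the free type.

Second, we show that every gap left by $v_\pm$ is a source of NP-hardness (Theorem 2). From any rational instance we build *lifts*, which contain $M$ copies of each variable and have SDP bound exactly $Mv_\pm$. The optimal value of a lift lies between $Mv_\pm$ and $Mv(\mathrm P)$, and it is NP-hard to tell the two ends of this interval apart. The Hessian of a lift has the eigenvalues of $Q$ and at most one more, $\lambda$. Without coupling constraints, any rational $\lambda\ge\lambda_{\max}(Q)$ can be used. With them, either $\lambda$ is taken large or $v(\mathrm P)$ is replaced by the Lagrangian bound for (1).

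Third, for instances without coupling constraints, we prove that the worst-case ratio of $v_\pm$ at condition number $\kappa$ is the exact approximation threshold (Theorem 3). For $\ell_0$-penalized least squares, $v_+$ itself is therefore worst-case optimal, and the threshold lies between $\sqrt\kappa/4$ and $\sqrt\kappa$.

The closest earlier results convert SDP gaps into hardness for discrete problems. Raghavendra (2008) did this for constraint satisfaction. Khot and O'Donnell (2009) and Raghavendra and Steurer (2009) treated quadratic forms in $\pm1$ variables. These works assume the Unique Games Conjecture, a proof of which has recently been released (OpenAI (2026)). For a quadratic objective, Raghavendra's relaxation contains a joint distribution for each interacting pair. It is thus exact on two variables, where $v_\pm$ can already have a gap.

We borrow from these papers the idea of rewarding only the linear part of a function. The source of hardness is the subspace construction of Guruswami et al. (2016) and Briët et al. (2017), so Unique Games are not needed. What is new is a reduction for arbitrary instances of (P) that preserves convexity, the eigenvalues up to $\lambda$, and both SDP values.

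## 1.3. Outline of the paper

Section 2 compares $v_+$ and $v_\pm$. Section 3 defines lifts and proves the hardness theorem. Section 4 derives the approximation threshold, and Section 5 discusses the scope of the results.

*Notation*: We write $v(\cdot)$ for an optimal value, $e$ for the all-one vector, $e_1$ for the first unit vector, and $[n]=\{1,\dots,n\}$. For $d\in\Re^n$ we set $D=\mathrm{diag}(d)$.

# 2. The Best Diagonal with and without the Sign Constraint

In this section, we express both bounds through one-dimensional distributions and then compare them.

Let $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is a finitely supported probability distribution on $X_i$. Denote its mean, second moment and variance by $m_i$, $\phi_i$ and $\sigma_i^2$, and let $y_i=1-\mu_i(\{0\})$. We call $\mu$ *feasible* if $Am\le b$ and $e^Ty\le K$. Put
$$F(\mu)=m^TQm+c^Tm+f^Ty.$$
Call $d\in\Re^n$ *admissible* if $Q-D\succeq0$. For such $d$ define
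$$
\ell(d)=\inf_{\mu\text{ feasible}}\Big\{F(\mu)+\sum_i d_i\sigma_i^2\Big\}
=\inf_{\mu\text{ feasible}}\big\{m^T(Q-D)m+d^T\phi+c^Tm+f^Ty\big\}. \tag{2}
$$
Point masses show that $\ell(d)\le v(\mathrm P)$. We set
$$
v_0=\ell(0),\qquad v_+=\sup\{\ell(d)\mid d\ge0\text{ admissible}\},\qquad v_\pm=\sup\{\ell(d)\mid d\text{ admissible}\}.
$$

Always $\phi_i\ge m_i^2/y_i$, where $0/0=0$, with equality if $\mu_i$ has at most one nonzero atom. Hence $\ell(d)$ is the perspective bound when $d\ge0$. For the threshold type, the attainable triples $(m_i,\phi_i,y_i)$ form the compact convex set
$$
m_i^2\le\phi_iy_i,\qquad 0\le\phi_i\le(\alpha_i+u_i)m_i-\alpha_iu_iy_i,\qquad 0\le y_i\le1 .
$$
These are the constraints dualized in Theorem 1 of Zheng et al. (2014). For $f=0$ and under their constraint qualification, $v_+$ is the value of their SDP, and $v_\pm$ is its value without the constraint $d\ge0$.

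For unit vectors $\nu_1,\dots,\nu_n$ in any Euclidean space, let
$$S(\mu,\nu)=F(\mu)+\sum_{i,j}Q_{ij}\sigma_i\sigma_j\,\nu_i^T\nu_j .$$
The next lemma is the usual duality with Shor's relaxation, in the form that we need.

**Lemma 1** *We have $v_\pm=\inf S(\mu,\nu)$, taken over feasible $\mu$ and unit vectors $\nu_i\in\Re^n$. For the free type, $v_\pm=v_+$. If the data are rational, the infimum is unchanged when all probabilities are required to be rational.*

Proof. If $d$ is admissible, then $\sum_id_i\sigma_i^2\le\sum_{i,j}Q_{ij}\sigma_i\sigma_j\nu_i^T\nu_j$. Thus $v_\pm\le\inf S$.

The last objective in (2) is convex in $(m,\phi,y)$ and affine in $d$, and the feasible triples form a convex set. By the minimax theorem of Sion (1958), the supremum and infimum can be exchanged if either domain is compact.

For the threshold type, the set of triples is compact. So some feasible $\mu$ satisfies $v_\pm=F(\mu)+\sup_{D\preceq Q}\sum_id_i\sigma_i^2$. The inner SDP is strictly feasible. Its value is therefore $\mathrm{tr}(Q\Sigma)$ for some $\Sigma\succeq0$ with $\Sigma_{ii}=\sigma_i^2$. Writing $\Sigma_{ij}=\sigma_i\sigma_j\nu_i^T\nu_j$ gives $S(\mu,\nu)=v_\pm$.

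For the free type, take $\theta\in(0,1)$ and $h\in\Re^n_+$, and modify each $\mu_i$ as follows:

- with probability $1-\theta$, output $t/(1-\theta)$, where $t\sim\mu_i$;
- with probability $\theta/n$, output $\pm h_i$ with a uniform sign;
- otherwise, output $0$.

The means are unchanged, and the new sum of the $y_i$ is at most $(1-\theta)K+\theta\le K$. Letting $h_i\to\infty$ shows that $\ell(d)=-\infty$ if $d_i<0$. Hence $v_\pm=v_+$.

The nonnegative admissible vectors form a compact set. Minimax and SDP duality give a feasible $\mu$ and $\Sigma\succeq0$ with $\Sigma_{ii}\ge\sigma_i^2$ such that $F(\mu)+\mathrm{tr}(Q\Sigma)$ is arbitrarily close to $v_+$. Apply the modification with $\theta h_i^2/n=\Sigma_{ii}-\sigma_i^2$ and let $\theta\to0$. The variances tend to $\Sigma_{ii}$ and $F$ tends to $F(\mu)$. Thus $\inf S\le v_+$.

Finally, suppose the data are rational. Split each irrational atom into two nearby nonzero rational points of $X_i$, preserving its mean. The feasible probability vectors on the resulting atoms form a rational polytope, in which rational points are dense. Both approximations change $S$ by arbitrarily little. □

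**Theorem 1** *Let $Q\succ0$ have condition number $\kappa$. Then*
$$
v_\pm-v_0\le\frac{(\kappa+1)^2}{4\kappa}\,(v_+-v_0).
$$
*For every $\kappa>1$ the factor is best possible, even among threshold instances with $n=2$ and $v_\pm=v(\mathrm P)$.*

Proof. Let $\lambda_1\le\lambda_n$ be the extreme eigenvalues of $Q$, and put $\tau=(\kappa+1)^2/(4\kappa)$. Fix an admissible $d$ with positive part $d^+$, and let $J=\{i\mid d_i>0\}$.

We recall the proof of the matrix Kantorovich inequality (Marshall and Olkin (1990)). From $Q+\lambda_1\lambda_nQ^{-1}\preceq(\lambda_1+\lambda_n)I$ we obtain
$$
\lambda_1\lambda_n(Q^{-1})_{JJ}\preceq(\lambda_1+\lambda_n)I-Q_{JJ}\preceq\tfrac14(\lambda_1+\lambda_n)^2(Q_{JJ})^{-1}.
$$
By the Schur complement formula, every $x$ therefore satisfies
$$
x^TQx\ge x_J^T\big((Q^{-1})_{JJ}\big)^{-1}x_J\ge\tau^{-1}x_J^TQ_{JJ}x_J\ge\tau^{-1}\sum_id_i^+x_i^2 .
$$
So $d'=d^+/\tau$ is nonnegative and admissible. Since $F(\mu)\ge v_0$ for feasible $\mu$, and $\tau\ge1$,
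$$
F(\mu)-v_0+\sum_id_i\sigma_i^2\le\tau\Big(F(\mu)-v_0+\sum_id_i'\sigma_i^2\Big).
$$
Taking infima gives $\ell(d)-v_0\le\tau(v_+-v_0)$, which proves the inequality.

For sharpness, let
$$
Q_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \rho=\frac{\kappa-1}{\kappa+1}, \tag{3}
$$
so that $\tau=1/(1-\rho^2)$. For $0<\delta\le\rho$, minimize $z^TQ_\rho z$, where $z=x-(1,\delta)^T$, over $X_1=\{0\}\cup[2,3]$ and $X_2=\{0\}\cup[\delta,2\delta]$.

Take $\mu_1$ uniform on $\{0,2\}$ and $\mu_2$ concentrated at $\delta$. This shows that $v_0=0$ and that $\ell(d)\le d_1\le1-\rho^2$ for admissible $d\ge0$.

On the other hand, $d=(1-\rho\delta,\,1-\rho/\delta)$ is admissible. All feasible points have $|z_1|\ge1$ and $|z_2|\le\delta$, so $\ell(d)\ge1-2\rho\delta+\delta^2$. The point $x=(0,2\delta)$ attains this value. Now let $\delta\to0$. □

# 3. Lifted Instances and the Hardness of Further Improvement

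In this section, we turn an arbitrary instance into a family of hard instances with the same SDP bounds per copy.

## 3.1. Lifts

Equip $\Re^M$ with the averaged inner product $\langle x,x'\rangle=x^Tx'/M$ and its norm. A *lift* of (P) is specified by

- a number $\lambda\ge\lambda_{\max}(Q)$;
- a Euclidean space $E$ with a unit vector $z_0$;
- linear isometries $T_1,\dots,T_n:E\to\Re^M$ with $T_iz_0=e$.

The lifted problem $(\tilde{\mathrm P})$ has variables $x_1,\dots,x_n\in\Re^M$. Each entry of $x_i$ has domain $X_i$, linear cost $c_i$ and fixed cost $f_i$. The vector of averages $m_i=\langle x_i,e\rangle$ must satisfy $Am\le b$, and at most $MK$ entries may be nonzero. The Hessian has blocks
$$
\tilde Q_{ij}=Q_{ij}T_iT_j^*\quad(i\ne j),\qquad \tilde Q_{ii}=Q_{ii}T_iT_i^*+\lambda(I-T_iT_i^*).
$$
Thus $(\tilde{\mathrm P})$ is an instance of the same type. When every $T_i$ is the identity, it consists of $M$ copies of (P) with pooled coupling constraints.

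With $z_i=T_i^*x_i$ and $B=\lambda I-Q\succeq0$, we have
$$
\frac{x^T\tilde Qx}{M}=\sum_{i,j}Q_{ij}\langle z_i,z_j\rangle+\lambda\sum_i\|x_i-T_iz_i\|^2
=\lambda\sum_i\|x_i\|^2-\sum_{i,j}B_{ij}\langle z_i,z_j\rangle. \tag{4}
$$

**Proposition 1** *The eigenvalues of $\tilde Q$ are those of $Q$ and possibly $\lambda$. The two SDP bounds of $(\tilde{\mathrm P})$ equal $Mv_+$ and $Mv_\pm$, and*
$$v_\pm\le v(\tilde{\mathrm P})/M\le v(\mathrm P).$$

Proof. By (4), $\tilde Q$ acts as $Q\otimes I$ on the product of the ranges of the $T_i$, and as $\lambda I$ on the orthogonal complement.

Let $d$ be admissible for $Q$. Then $d_i\le\lambda$. Since $m_i=\langle z_i,z_0\rangle$, (4) gives
$$x^T(\tilde Q-D\otimes I)x/M\ge m^T(Q-D)m\ge0.$$
So $d\otimes e$ is admissible for $\tilde Q$. Given feasible distributions for the lift, apply this inequality to their vector of means, and mix the $M$ distributions of each block with equal weights. By (2), the lifted bound for $d\otimes e$ is at least $M\ell(d)$.

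Conversely, let $\tilde d$ be admissible for $\tilde Q$. Testing on vectors that are constant on each block shows that its vector $d$ of block averages is admissible for $Q$. Using $\mu_i$ for every entry of block $i$ shows that the lifted bound for $\tilde d$ is at most $M\ell(d)$.

Both operations preserve nonnegativity, so both SDP bounds are multiplied by $M$. Repeating an optimal solution of (P) gives the last inequality. □

## 3.2. A hard family of lifts

A *label cover instance* consists of a regular graph on a vertex set $V$ and a map $\pi_{\mathsf e p}:[R]\to[R']$ for each edge $\mathsf e$ and each endpoint $p$ of $\mathsf e$. A labeling $r:V\to[R]$ *satisfies* $\mathsf e=pp'$ if $\pi_{\mathsf ep}(r(p))=\pi_{\mathsf ep'}(r(p'))$. We use the following result of Guruswami et al. (2016); see also Briët et al. (2017).

**Smooth label cover theorem.** *For every $s_0>0$ there is an integer $t$ such that, for all $\gamma_0,\delta_0>0$, there are $R,R'$ and a polynomial-time reduction from 3SAT to label cover with these properties.*

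1. *For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $s_0$ of them.*
2. *Every fiber of every $\pi_{\mathsf ep}$ has at most $t$ elements.*
3. *For each vertex $p$ and two distinct labels, $\pi_{\mathsf ep}$ identifies the labels for at most a fraction $\gamma_0$ of the edges $\mathsf e$ at $p$.*
4. *Every set of at least $\delta_0|V|$ vertices spans at least a fraction $\delta_0^2/2$ of the edges.*

For $a=(a_p)_{p\in V}\in\Re^{V\times[R]}$ put $\|a\|^2=\mathbb E_p\|a_p\|_2^2$, where $p$ is uniform. A *labeling vector* is an $a$ in which every $a_p$ is a coordinate unit vector. The following lemma is implicit in the two papers just cited. We include their argument for completeness.

**Lemma 2** *For every $\eta>0$ there are $R$ and a polynomial-time map from 3SAT formulas to rational subspaces $H\subseteq\Re^{V\times[R]}$ such that*

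(Y) *if the formula is satisfiable, $H$ contains a labeling vector;*

(N) *otherwise, $\mathbb E_p\|a_p\|_\infty\le\eta\|a\|$ for all $a\in H$.*

Proof. Set $\beta=\eta/4$, $\delta_0=\eta^2/8$ and $s_0=\delta_0^2\beta^8/128$. With the corresponding $t$, set $k=16t^2/\beta^4$ and $\gamma_0=\delta_0^2/(4k^2)$. Define $H$ by
$$
\sum_{r\in\pi_{\mathsf ep}^{-1}(j)}a_{pr}=\sum_{r\in\pi_{\mathsf ep'}^{-1}(j)}a_{p'r}\qquad\text{for all }\mathsf e=pp',\ j\in[R'].
$$
Property (Y) is immediate.

Suppose that $a\in H$, $\|a\|=1$ and $\mathbb E_p\|a_p\|_\infty>\eta$. Let
$$V_0=\{p\mid\|a_p\|_\infty\ge\beta,\ \|a_p\|_2\le1/\beta\}.$$
The other vertices contribute at most $2\beta$ to the expectation. Hence $|V_0|\ge\delta_0|V|$.

For $p\in V_0$, the set $L_p=\{r\mid|a_{pr}|\ge\beta/(4t)\}$ has at most $k$ elements. Call an edge $pp'$ inside $V_0$ *good* if its two maps are injective on $L_p$ and $L_{p'}$, respectively. By properties 3 and 4, a fraction at least $\delta_0^2/2-\gamma_0k^2=\delta_0^2/4$ of all edges is good.

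On a good edge, take $r$ with $|a_{pr}|\ge\beta$. The sum over its fiber has absolute value at least $3\beta/4$, and so does the matching sum at $p'$. The matching fiber contains at most one element of $L_{p'}$, and its other entries contribute at most $\beta/4$. It therefore contains a label $r'$ with $|a_{p'r'}|\ge\beta/2$.

Label each $p\in V_0$ independently and uniformly from $\{r\mid|a_{pr}|\ge\beta/2\}$, a set with at most $4/\beta^4$ elements. Each good edge is satisfied with probability at least $\beta^8/16$. Some labeling thus satisfies a fraction at least $2s_0$ of the edges, so the formula is satisfiable. □

We now build a lift from $H$. Fix an integer $L$, rational orthogonal matrices $O_1,\dots,O_n$ of order $n$, and rational-valued functions $g_1,\dots,g_n$ on $[L]$ with average $0$ and mean square $1$.

Let $E=\Re\oplus(H\otimes\Re^n)$. Its elements are pairs $z=(m,a)$, where $a_{pr}\in\Re^n$ and each of the $n$ coordinate arrays of $a$ belongs to $H$. Put $\|z\|^2=m^2+\mathbb E_p\sum_r\|a_{pr}\|_2^2$ and $z_0=(1,0)$.

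Index the $M=|V|L^{Rn}$ copies by pairs $(p,\omega)$ with $\omega\in[L]^{R\times n}$, and define
$$
(T_iz)(p,\omega)=m+\sum_{r=1}^R\sum_{j=1}^n(O_i^Ta_{pr})_j\,g_i(\omega_{rj}). \tag{5}
$$
For uniform $\omega$, the variables $g_i(\omega_{rj})$ are independent with mean $0$ and variance $1$. Hence $T_i$ is an isometry. The orthogonal projector onto $H$ is rational and computable in polynomial time. For fixed $n$, $L$, $R$ and rational $\lambda$, the same holds for $\tilde Q$ when $Q$ is rational.

We regard vectors in $\Re^M$ as random variables on a uniform index $(p,\omega)$. We also define
$$
\Gamma z=m+\sum_{r=1}^Ra_{pr}^TG_r,
$$
where $p$ is uniform and $G_1,\dots,G_R$ are independent standard Gaussian vectors in $\Re^n$. The map $\Gamma$ is a linear isometry into $L^2$, and it does not depend on $i$.

**Lemma 3** *Suppose that $H$ satisfies* (N), *and let $\delta=n\sqrt L\,\eta$. For every $i$, every $z\in E$ and every 1-Lipschitz function $h$,*
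$$|\mathbb E\,h(T_iz)-\mathbb E\,h(\Gamma z)|\le\delta\|z\|.$$

Proof. We use the mean central limit theorem of Goldstein (2010). If $Y_l$ are independent and centered with total variance $s^2>0$, and $N$ is standard normal, then
$$\Big|\mathbb E\,h\Big(\sum_lY_l\Big)-\mathbb E\,h(sN)\Big|\le s^{-2}\sum_l\mathbb E|Y_l|^3\le\max_l\|Y_l\|_\infty .$$
Condition on $p$ and apply this to (5). Since $|g_i|\le\sqrt L$, the conditional error is at most $\sqrt L\sum_j\max_r|(O_i^Ta_{pr})_j|$. For each $j$, the array $((O_i^Ta_{pr})_j)_{p,r}$ belongs to $H$ and has norm at most $\|z\|$. Average over $p$ and use (N). □

## 3.3. The gap-to-hardness theorem

Let
$$
v_L=\sup_{\pi\ge0,\ s\ge0}\ \inf_{x\in X_1\times\dots\times X_n}\big\{q(x)+\pi^T(Ax-b)+s(|\mathrm{supp}(x)|-K)\big\}.
$$
This bound dualizes only the coupling constraints. It equals $v(\mathrm P)$ when they are absent, that is, when $K=n$ and $A$ has no rows.

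**Theorem 2** *Fix an instance of* (P) *with rational data, and fix $\varepsilon>0$.*

(a) *For every rational $\lambda\ge\lambda_{\max}(Q)$, there is a polynomial-time map from 3SAT formulas to rational lifts with parameter $\lambda$ such that*
$$
v(\tilde{\mathrm P})/M\le v_\pm+\varepsilon\ \text{ if the formula is satisfiable},\qquad
v(\tilde{\mathrm P})/M\ge v_L-\varepsilon\ \text{ otherwise}.
$$

(b) *For some integer $\lambda$, depending only on the instance and $\varepsilon$, the same holds with $v(\mathrm P)$ in place of $v_L$.*

Proof. By Lemma 1, choose a feasible $\mu$ with rational probabilities and unit vectors $\nu_i\in\Re^n$ such that $S(\mu,\nu)\le v_\pm+\varepsilon/2$. For some even $L$, each $\mu_i$ is the law of a function $t_i:[L]\to X_i$ of a uniform argument. Write $t_i=m_i+\sigma_ig_i^0$, where $g_i^0$ has average $0$ and mean square $1$.

The functions with these two properties form a sphere in a rational subspace, and this sphere contains a $\pm1$ vector. By stereographic projection, its rational points are dense. So we can take a rational $g_i$ on this sphere arbitrarily close to $g_i^0$. Likewise, Householder reflections give rational orthogonal matrices $O_i$ with $O_ie_1$ arbitrarily close to $\nu_i$.

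The reduction applies Lemma 2 and outputs the lift (5). The constants are fixed in the order $L$, $\lambda$, $(g_i,O_i)$, $\eta$. None of them depends on the formula.

*Satisfiable formulas.* Let $a^*\in H$ be the labeling vector of a labeling $r(\cdot)$. Set
$$x_i(p,\omega)=t_i(\omega_{r(p),1}).$$
The entries of $x_i$ have empirical law $\mu_i$, so $x$ is feasible. Put $\hat\sigma_i=\mathbb E[t_ig_i]$. By (5), and since $a^*\otimes O_ie_1\in H\otimes\Re^n$,
$$T_i^*x_i=(m_i,\ \hat\sigma_i\,a^*\otimes O_ie_1).$$
By (4), the cost of $x$ per copy is
$$
F(\mu)+\lambda\sum_i\sigma_i^2-\sum_{i,j}B_{ij}\hat\sigma_i\hat\sigma_j(O_ie_1)^T(O_je_1).
$$
This tends to $S(\mu,\nu)$ as $g_i\to g_i^0$ and $O_ie_1\to\nu_i$. Sufficiently close approximations make it at most $v_\pm+\varepsilon$.

*Unsatisfiable formulas, part* (a). By Proposition 1, it suffices to consider feasible $x$ with cost per copy at most $v(\mathrm P)$. For such $x$ we have $\sum_i\|x_i\|^2\le C$, where $C$ depends only on (P). This follows from boundedness of the $X_i$ for the threshold type, and from $\tilde Q\succeq\lambda_{\min}(Q)I$ for the free type.

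Choose multipliers $(\pi,s)$ that attain $v_L$ to within $\varepsilon/2$, and define
$$
h_i(t)=(c+A^T\pi)_i\,t+(f_i+s)\mathbf 1[t\ne0],\qquad
\psi_i(w)=\inf_{t\in X_i}\{\lambda t^2+h_i(t)-2tw\}.
$$
Each $\psi_i$ is the sum of a polynomial of degree at most two and a Lipschitz function. Indeed, for the threshold type it is $2u_i$-Lipschitz. For the free type it equals $-\varphi+\min\{\varphi,f_i+s\}$, where $\varphi(w)=(w-(c+A^T\pi)_i/2)^2/\lambda$.

Let $z_i=T_i^*x_i$ and $w_i=\sum_jB_{ij}z_j\in E$. Then $\sum_{i,j}B_{ij}\langle z_i,z_j\rangle=\sum_i\langle x_i,T_iw_i\rangle$. By (4),
$$
\begin{aligned}
\frac{x^T\tilde Qx}{M}+\sum_i\mathbb E\,h_i(x_i)
&=\sum_i\mathbb E\big[\lambda x_i^2+h_i(x_i)-2x_i\,T_iw_i\big]+\sum_{i,j}B_{ij}\langle z_i,z_j\rangle\\
&\ge\sum_i\mathbb E\,\psi_i(T_iw_i)+\sum_{i,j}B_{ij}\langle z_i,z_j\rangle. \qquad (6)
\end{aligned}
$$
The variables $T_iw_i$ and $\Gamma w_i$ have the same first two moments. By Lemma 3, replacing $T_iw_i$ by $\Gamma w_i$ changes (6) by at most $C'\delta$. Here $C'$ depends only on (P), $\lambda$ and the multipliers.

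Define the random vector $\xi=(\Gamma z_1,\dots,\Gamma z_n)^T$. Since $\Gamma$ is a linear isometry, the modified expression equals
$$
\begin{aligned}
\mathbb E\Big[\sum_i\psi_i((B\xi)_i)+\xi^TB\xi\Big]
&=\mathbb E\inf_{t\in X_1\times\dots\times X_n}\Big\{t^TQt+\sum_ih_i(t_i)+(t-\xi)^TB(t-\xi)\Big\}\\
&\ge v_L-\varepsilon/2+\pi^Tb+sK,
\end{aligned}
$$
where we used $B\succeq0$. Feasibility of $x$ implies that the left side of (6) is at most the cost per copy plus $\pi^Tb+sK$. Choosing $\eta$ with $C'\delta\le\varepsilon/2$ proves (a).

*Unsatisfiable formulas, part* (b). We claim that some integer $\lambda\ge\max\{1,\lambda_{\max}(Q)\}$ has the following property. Every lift (5) with this $\lambda$ that satisfies (N) with $\delta\le1/\lambda$ has optimal value at least $M(v(\mathrm P)-\varepsilon)$.

Suppose not. Then there is a sequence of such lifts with $\lambda\to\infty$, together with feasible points $x$ whose cost per copy is below $v(\mathrm P)-\varepsilon$. Let $m_i$ be the average of $x_i$, and let $y_i$ be its fraction of nonzero entries. By (4), the cost per copy is at least
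$$
m^TQm+c^Tm+f^Ty+\lambda\sum_i\|x_i-T_iz_i\|^2. \tag{7}
$$
The constant $C$ above does not depend on $\lambda$. Hence $m$ is bounded and $\|x_i-T_iz_i\|\to0$.

The law of $\Gamma z_i$ is that of $m_i+S_iN$, where $N$ is standard normal, $S_i\ge0$ is independent of $N$, and $\mathbb ES_i^2\le C$. Along a subsequence, $m\to m^*$, $y\to y^*$, and each $S_i$ converges in law to some $S_i^*$. By Lemma 3, $x_i$ converges in law to $m_i^*+S_i^*N$.

By the portmanteau theorem, this limit law is supported on $X_i$ and has mass at least $1-y_i^*$ at zero. It is a scale mixture of Gaussians centered at $m_i^*$. So its support contains $m_i^*$, and it has no atom elsewhere. Consequently $m_i^*\in X_i$, and $y_i^*=1$ whenever $m_i^*\ne0$.

Since $Am^*\le b$ and $e^Ty^*\le K$, the point $m^*$ is feasible for (P). By (7), $q(m^*)\le v(\mathrm P)-\varepsilon$, a contradiction. □

**Corollary 1** *Assume* P $\ne$ NP, *and let $\mathcal B$ be a valid lower bound computable in polynomial time. For every rational instance of* (P) *and every $\varepsilon>0$, some lift satisfies*
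$$
\mathcal B(\tilde{\mathrm P})/M\le v_\pm+\varepsilon\qquad\text{and}\qquad v(\tilde{\mathrm P})/M\ge v(\mathrm P)-\varepsilon .
$$
*If $v(\mathrm P)$ is replaced by $v_L$, any rational $\lambda\ge\lambda_{\max}(Q)$ can be prescribed.*

Proof. Apply Theorem 2 with $\varepsilon/2$. Satisfiable formulas give $\mathcal B/M\le v_\pm+\varepsilon/2$. If every unsatisfiable formula gave $\mathcal B/M>v_\pm+\varepsilon$, comparison with a fixed rational number would decide 3SAT. □

**Remark 1** Unless P = NP, $v_L$ cannot be replaced by $v(\mathrm P)$ in part (a). The problem $\min\{x^2\mid x\ge1/2,\ x\in\{0\}\cup[1,2]\}$ has value $1$ and $v_\pm=1/2$. Every lift with $\lambda=1$ has the easily computed value $\lceil M/2\rceil$.

# 4. The Approximation Threshold at a Given Condition Number

In this section, we match Theorem 2 with a rounding procedure.

Fix one of the two types and $\kappa>1$. Let $\mathcal C_\kappa$ be the class of instances without coupling constraints in which $Q\succ0$ has condition number at most $\kappa$. We normalize the objective, and all bounds, by writing
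$$q(x)=(x-\bar x)^TQ(x-\bar x)+\sum_{i\in\mathrm{supp}(x)}f_i .$$
Replacing $Q$ by $\lambda_{\min}(Q)I$ in Lemma 1 shows that $v_\pm\ge v(\mathrm P)/\kappa$. Hence
$$\gamma(\kappa):=\sup\{v(\mathrm P)/v_\pm\mid(\mathrm P)\in\mathcal C_\kappa,\ v_\pm>0\}\le\kappa .$$

The procedure below follows the plan of Raghavendra and Steurer (2009): reduce the dimension, and then solve a simpler instance from the same class. Its running time is counted in real arithmetic, with square roots and Gaussian samples allowed.

**Theorem 3** *Let $\varepsilon>0$.*

(a) *It is NP-hard to approximate the optimal value on $\mathcal C_\kappa$ within a factor $\gamma(\kappa)-\varepsilon$.*

(b) *Given an instance in $\mathcal C_\kappa$ and a pair $(\mu,\nu)$, a randomized procedure finds a feasible point of expected cost at most $(\gamma(\kappa)+\varepsilon)S(\mu,\nu)$. It runs in polynomial time for fixed $\kappa$ and $\varepsilon$.*

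Proof. (a) The value $v(\mathrm P)$ is continuous in the data, and $v_\pm$ is upper semicontinuous by Lemma 1. So some rational instance with condition number strictly below $\kappa$ has ratio above $\gamma(\kappa)-\varepsilon$. Choose a rational $\lambda\in[\lambda_{\max}(Q),\kappa\lambda_{\min}(Q)]$. The lifts of this instance belong to $\mathcal C_\kappa$, with center $\bar x\otimes e$. Apply Theorem 2(a) with a sufficiently small error, noting that $v_L=v(\mathrm P)$.

(b) Let $G$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries, and let $\nu_i'=G\nu_i/\|G\nu_i\|_2$. Let $Z_0$ and $Z$ have rows $\sigma_i(G\nu_i)^T$ and $\sigma_i\nu_i'^T$, respectively. With $\Delta=S(\mu,\nu)-F(\mu)$, we have $\mathbb E\,\mathrm{tr}(Z_0^TQZ_0)=\Delta$. Since $\mathbb E(\|G\nu_i\|_2-1)^2\le2/k$, we also have
$$
\mathbb E\,\mathrm{tr}\big((Z-Z_0)^TQ(Z-Z_0)\big)\le\frac2k\lambda_{\max}(Q)\sum_i\sigma_i^2\le\frac{2\kappa}{k}\Delta .
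$$
By the triangle inequality and $F(\mu)\ge0$, the number $S'=S(\mu,\nu')$ satisfies
$$\mathbb ES'\le(1+\sqrt{2\kappa/k})^2\,S(\mu,\nu). \tag{8}$$

Put $\lambda=\lambda_{\max}(Q)$ and $B=\lambda I-Q$. Let $\Pi$ be the orthogonal projector onto the column space of $B^{1/2}Y$, where $Y=[\,m-\bar x,\ Z\,]$. Write
$$B^{1/2}\Pi B^{1/2}=BY(Y^TBY)^\dagger Y^TB=WW^T,$$
where $W$ has at most $k+1$ columns. Let $Q'=\lambda I-WW^T$.

Then $Q\preceq Q'\preceq\lambda I$, and the two quadratic forms agree on the columns of $Y$. The instance with Hessian $Q'$ therefore lies in $\mathcal C_\kappa$ and has SDP bound at most $S'$. Its objective $q'\ge q$ has a minimizer $x^*$ with $q'(x^*)\le\gamma(\kappa)S'$.

For every vector $\xi$, the function
$$
q'(x)+\|\xi-W^T(x-\bar x)\|_2^2
=\lambda\|x-\bar x\|_2^2-2\xi^TW^T(x-\bar x)+\|\xi\|_2^2+\sum_{i\in\mathrm{supp}(x)}f_i \tag{9}
$$
is separable in $x$ and can be minimized coordinate by coordinate. The vector $\xi^*=W^T(x^*-\bar x)$ satisfies $\|\xi^*\|_2^2\le\kappa q'(x^*)\le\kappa^2S'$.

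Take a grid that comes within $\sqrt{\varepsilon S'/2}$ of every point in the ball of radius $\kappa\sqrt{S'}$. Its size depends only on $\kappa$, $\varepsilon$ and $k$. Minimize (9) at each grid point, and return the minimizer with the least value of $q$. The grid point nearest to $\xi^*$ shows that this value is at most $(\gamma(\kappa)+\varepsilon/2)S'$. By (8), a sufficiently large constant $k$ proves (b). □

By Lemma 1, $S(\mu,\nu)$ can be taken arbitrarily close to $v_\pm\le v(\mathrm P)$, so the two parts match. We finish by estimating the threshold.

**Proposition 2** *Let $\rho=(\kappa-1)/(\kappa+1)$. For both types, $\gamma(\kappa)\ge1+\rho/(8+3\rho)$. For the free type, $\sqrt\kappa/4\le\gamma(\kappa)\le\sqrt\kappa$.*

Proof. For the lower bounds, use $Q_\rho$ from (3), $\bar x=(1,1)^T$ and $\nu_2=-\nu_1$.

First let $f_i=1-\rho^2$, with $X_i=\Re$ or $X_i=\{0\}\cup[1,2]$. Checking the four supports gives $v(\mathrm P)=2(1-\rho^2)$. Let $\mu_i$ put mass $3/4$ at $2(1+\rho)/(2+\rho)$ and the rest at zero. Then
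$$S(\mu,\nu)=(1-\rho^2)\Big(\frac32+\frac1{2+\rho}\Big),$$
which gives the first bound.

Next let $f_i=1+\rho$ and $X_i=\Re$, so that $v(\mathrm P)\ge1+\rho$. Let $\mu_i$ put mass $1/\sqrt\kappa$ at $\sqrt\kappa$ and the rest at zero. Then
$$S(\mu,\nu)=2(1-\rho)(\sqrt\kappa-1)+2(1+\rho)/\sqrt\kappa\le4(1+\rho)/\sqrt\kappa .$$

For the upper bound, take any $(\mu,\nu)$ and set
$$p_i=\frac{\sqrt\kappa\,y_i}{1+(\sqrt\kappa-1)y_i}\le\sqrt\kappa\,y_i .$$
Independently, let $x_i=m_i/p_i$ with probability $p_i$, and let $x_i=0$ otherwise. If $y_i=0$, then $x_i=m_i=0$. If $y_i>0$, then $x_i$ has mean $m_i$ and variance $m_i^2(1/y_i-1)/\sqrt\kappa\le\sigma_i^2/\sqrt\kappa$. Therefore
$$
\mathbb E\,q(x)\le(m-\bar x)^TQ(m-\bar x)+\sqrt\kappa\,\lambda_{\min}(Q)\sum_i\sigma_i^2+\sqrt\kappa\,f^Ty\le\sqrt\kappa\,S(\mu,\nu).\qquad\square
$$

**Remark 2** The first instance in this proof has two variables, so exact convexification of pairs closes its whole gap. For rational $\rho$, consider its lifts with $\lambda=1+\rho$. Their Hessians have just the two eigenvalues $1\pm\rho$, which may be arbitrarily close. By Corollary 1, unless P = NP, no polynomial-time bound closes a fixed positive fraction of the gap left by $v_\pm$ on all of these lifts.

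# 5. Concluding Remarks

The best diagonal bound can be strengthened by deleting its sign constraint, and the Kantorovich factor is the exact limit of that gain. After this change, the gap of any instance is inherited by lifts on which reducing it is NP-hard. Without coupling constraints, the resulting SDP has the best worst-case ratio available in polynomial time at every condition number, unless P = NP.

These are worst-case statements, and they do not deny that stronger relaxations help on particular instances. Our lifts are very large, and they need not preserve sparsity or diagonal dominance. The results do show that, for the classes $\mathcal C_\kappa$, a better guarantee has to use structure other than the condition number. We have not determined $\gamma(\kappa)$ in closed form.

## References

Atamtürk, A., A. Gómez. 2019. Rank-one convexification for sparse regression. arXiv:1901.10334.

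Billionnet, A., S. Elloumi. 2007. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Math. Program.* **109** 55–68.

Briët, J., O. Regev, R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* **13**(15) 1–24.

Buchheim, C., A. Wiegele. 2013. Semidefinite relaxations for non-convex quadratic mixed-integer programming. *Math. Program.* **141** 435–452.

Dong, H. 2016. Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. *SIAM J. Optim.* **26** 1962–1985.

Dong, H., K. Chen, J. Linderoth. 2015. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Foster, D., H. Karloff, J. Thaler. 2015. Variable selection is hard. *Proc. COLT* 696–709.

Frangioni, A., C. Gentile. 2006. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Program.* **106** 225–236.

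Frangioni, A., C. Gentile. 2007. SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Oper. Res. Lett.* **35** 181–185.

Frangioni, A., C. Gentile, J. Hungerford. 2020. Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs. *Math. Oper. Res.* **45** 15–33.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38** 1672–1689.

Guruswami, V., P. Raghavendra, R. Saket, Y. Wu. 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* **12**(1), Article 6.

Han, S., A. Gómez, A. Atamtürk. 2022. The equivalence of optimal perspective formulation and Shor's SDP for quadratic programs with indicator variables. *Oper. Res. Lett.* **50** 195–198.

Han, S., A. Gómez, A. Atamtürk. 2023. 2×2-convexifications for convex quadratic optimization with indicator variables. *Math. Program.* **202** 95–134.

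Hou, D., T.P.D. Nguyen, K.-C. Toh, G. Wang. 2026. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.

Khot, S., R. O'Donnell. 2009. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory Comput.* **5** 83–117.

Lin, H., V. Mirrokni, D.P. Woodruff. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Marshall, A.W., I. Olkin. 1990. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.* **40** 89–93.

OpenAI. 2026. The Unique Games theorem. Preprint, github.com/openai/math.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *Proc. STOC* 245–254.

Raghavendra, P., D. Steurer. 2009. Towards computing the Grothendieck constant. *Proc. SODA* 525–534.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Zheng, X., X. Sun, D. Li. 2014. Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: A semidefinite program approach. *INFORMS J. Comput.* **26** 690–703.
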